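# Inducing Causal Structure from Tokens: An Exact Memory Threshold for Identifying the Latent Factors of Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for causal text models usually treat a document as an injective function of latent factors plus additive noise. The models that are trained are different. They emit a finite token string from an unknown autoregressive decoder, and the latent factors also decide when the string ends. We determine what such data identify for arbitrary mixtures of decoders whose memory fades at rate $\rho<1$. The text distribution splits the possible decoder behaviours into an explicit *visible* set and its complement. On the visible set, all models that fit the data have the same latent posterior, up to a relative error that is exponentially small in the text length. When token probabilities are bounded away from zero, the converse is exact: invisible behaviours can be deleted or invented without changing the data. This gives a sharp threshold between identifiability and posterior collapse in terms of memory and text length. It also identifies the content and style factors of a structural causal model for summarization from tokens. Our proof yields an estimator whose error is optimal up to a logarithmic factor.

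## 1 Introduction

Latent-variable language models aim to separate what a text says from how it says it. For summarization, Chen et al. [1] proposed a structural causal model (SCM) with core-content, side-content, document-style and summary-style factors. They argued that fitting the data recovers these factors. Their proof first removes additive noise by a Fourier transform, and then compares likelihood ratios across values of a confounder.

The first step does not apply to text, for three reasons.

1. A finite string cannot be an injective function of a continuous factor.
2. An autoregressive decoder can imitate a latent factor by remembering its own output. With unrestricted memory, a single decoder reproduces any mixture of decoders. This is posterior collapse.
3. Style controls length, as the compression rate of [1] makes explicit. Long texts are therefore a biased sample, and the law of large numbers does not remove the noise.

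For instance, suppose that terse authors continue after each token with probability $\tau_-$ and verbose authors with probability $\tau_+>\tau_-$. After $n$ tokens, the odds of a terse author are of order $(\tau_-/\tau_+)^n$. One decoder whose memory fades at that rate can reproduce the corpus with no style factor at all.

We show that this mechanism is the only way for a persistent latent behaviour to disappear. A behaviour can be erased exactly when *every* long text discredits it at least as fast as the decoders forget. The prior may be continuous or infinite-dimensional, and the decoders need not belong to a parametric family.

Theorems 1 and 2 give this characterization. Corollary 3 turns it into a sharp relation between memory and length. Theorem 4 identifies the summarization SCM from tokens, and Theorem 5 treats truncated texts and finite samples.

## 2 Related Work

**Identifiable Representation Learning.** The guarantees in [1–5] concern continuous observations. For discrete data, Liu et al. [6] relate next-token representations to posteriors of discrete concepts, and Zhang et al. [7] identify discrete latent causal models. Cui and Xu [8] study a continuous latent with unknown law and a fixed number of conditionally independent binary responses. They show that exact identifiability fails and bound the remaining ambiguity. We allow continuous latents, dependent tokens, unknown decoders and latent-dependent stopping together.

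**Posterior Collapse.** Restricting the decoder's context is a known remedy for collapse [9–11]. Wang et al. [12] characterize collapse at a fixed parameter value. Our question concerns all models that fit the same data. To our knowledge, the amount of decoder memory that identifiability tolerates has not been determined before.

**Mixtures of Dependent Sequences.** Mixing measures of recurrent Markov chains are determined by infinite trajectories [13]. Results for finite trajectories treat finitely many Markov components under rank or separation conditions [14–16]. Econometrics studies the same tension as heterogeneity versus state or duration dependence [17, 18].

**Techniques.** Transfer operators on Hölder spaces, and the use of periodic words as invariants, come from thermodynamic formalism [19, 20]. Polynomial approximation and moment matching are standard for mixtures of independent tokens [21]. Lemma 8 is a form of the usual regret bound for Bayesian mixtures [22]. The likelihood-ratio argument at the end of Theorem 4 follows [1–3]. The main new step, Proposition 6, builds one statistic of the text that works simultaneously for all unknown decoders.

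## 3 A Causal View on Token Sequences

### 3.1 Decoders, Memory and Signatures

Let $V$ be a finite vocabulary and $V^*$ the set of finite words. A *decoder* $\theta$ assigns to each context $w\in V^*$ a strictly positive distribution $\theta(\cdot\mid w)$ on $V\cup\{\mathrm{eos}\}$. For a string $t$, let $\theta(t\mid w)$ be the product of its successive token probabilities. Then
$$q_\theta(w)=\theta(w\mid\varnothing),\qquad p_\theta(w)=\theta(w\,\mathrm{eos}\mid\varnothing)$$
are the probabilities that the text begins with $w$ and equals $w$.

A *model* is a Borel probability measure $G$ on decoders. A prior on a latent variable together with a latent-conditioned decoder defines such a measure. The data determine
$$P(w)=\int p_\theta(w)\,dG,\qquad Q(w)=\int q_\theta(w)\,dG.$$
Throughout, $a=b\,e^{\pm c}$ means $e^{-c}b\le a\le e^{c}b$.

**(1) Memory.** Let $m_k(\theta)$ be the supremum of $|\log\theta(a\mid w)-\log\theta(a\mid w')|$ over $a\in V\cup\{\mathrm{eos}\}$ and over contexts $w,w'$ with a common suffix of length $k$. For $0\le\rho<1$, call $G$ *$\rho$-forgetting* if, for each $r\in(\rho,1)$, there is a constant $C$ such that almost surely
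$$m_k(\theta)\le Cr^k\quad\text{for all }k\ge0.$$
Texts are then finite almost surely.

Decoders with bounded logits and a fixed context window are $0$-forgetting. Recurrent or state-space decoders are $\rho$-forgetting if they have bounded states, a Lipschitz readout and updates that contract by $\rho$.

**(2) Signature.** For a nonempty word $v$, put
$$\lambda_v(\theta)=\lim_n q_\theta(v^n)^{1/n},\qquad \sigma(\theta)=(\lambda_v(\theta))_v .$$
We call $\sigma(\theta)$ the *signature* of $\theta$. By Equation (3) below, two forgetting decoders have the same signature exactly when $q_\theta/q_{\theta'}$ is bounded above and below. Thus signatures differ as soon as texts can give unbounded evidence for one decoder against the other.

Some such quotient is unavoidable. For example, memoryless decoders altered only at the first token mix into another decoder of the same kind.

**(3) Length.** The *survival rate* of a decoder is $\tau(\theta)=\lim_n\Pr_\theta(|x|\ge n)^{1/n}$. It may depend on the latent variable in any way.

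### 3.2 Structural Causal Model

We keep the graph of [1] and replace its observation equations. An observed confounder $u\in\{0,\dots,k_u\}$ determines the law $\nu_u$ of Euclidean factors $l=(l_{cc},l_{sc},l_{ds},l_{ss})$. The laws $\nu_u$ have the same null sets. Under each of them, $l_{cc},l_{sc},l_{ds}$ are independent, and so are $l_{cc},l_{ss}$. The two style factors may be linked, for example by a compression rate.

There are four texts: the document, the summary, and lists of core and side topic words. Their parents are
$$Pa(x)=\{cc,sc,ds\},\quad Pa(y)=\{cc,ss\},\quad Pa(o_{ct})=\{cc\},\quad Pa(o_{st})=\{sc\}.$$
Given $l$ and $u$, the texts are independent. Text $o$ is drawn from a decoder $\theta^o(l_{Pa(o)})$, which is a Borel function of its parents and does not depend on $u$.

### 3.3 Identifiability Analysis

**Definition (Visible Signature).** Let $\Lambda_v=\lim_n Q(v^n)^{1/n}$. The *visible set* is
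$$\mathcal S=\bigcup_{v\ne\varnothing}\mathcal S_v,\qquad \mathcal S_v=\{\sigma:\ \lambda_v>\rho^{|v|}\Lambda_v\}.$$
It depends only on $\rho$ and the text distribution. A decoder is visible if its signature is.

**Theorem 1 (Identifiability).** *Let $G$ and $\tilde G$ be $\rho$-forgetting models with the same text distribution. For each $r\in(\rho,1)$ there is a constant $C$ such that, for every word $w$ and every Borel set $B\subseteq\mathcal S$,*
$$\Pr\nolimits_{\tilde G}(\sigma\in B\mid x=w)=\Pr\nolimits_{G}(\sigma\in B\mid x=w)\;e^{\pm Cr^{|w|}}. \tag{1}$$
*The same holds when conditioning on $x$ beginning with $w$.*

*If also $m_k=0$ almost surely in both models, one may take $\rho=0$. Then every signature is visible, and the two posteriors are equal whenever $|w|\ge k$.*

Call two measures *comparable* if each is at most a constant multiple of the other. Call a model *uniformly positive* if almost surely all its token probabilities exceed a fixed $\delta>0$.

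**Theorem 2 (Exact Converse).** *Let $G$ and $H$ be uniformly positive $\rho$-forgetting models, and let $\mathcal S$ be the visible set of $G$. The following are equivalent.*

1. *Some $\rho$-forgetting model has the text distribution of $G$ and the signature distribution of $H$.*
2. *The signature distributions of $G$ and $H$, restricted to $\mathcal S$, are comparable.*

**Corollary 3 (Memory versus Length).** *Let $0<\tau_-<\tau_+<1$, and consider $\rho$-forgetting models whose survival rates lie in $[\tau_-,\tau_+]$.*

1. *If $\rho<\tau_-/\tau_+$, almost every decoder of every such model is visible.*
2. *If $\rho\ge\tau_-/\tau_+$, some such model with two distinct signatures has the same text distribution as another such model consisting of a single decoder.*

*Moreover, in any $\rho$-forgetting model, almost every decoder with $\tau(\theta)>\rho$ is visible.*

**Discussion.** Write $\rho=e^{-1/M}$ and $\tau_\pm=e^{-1/L_\pm}$, so that $M$ is a memory scale and $L_\pm$ are length scales. The threshold becomes
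$$\frac1M>\frac1{L_-}-\frac1{L_+}.$$
In particular, *it suffices that decoders forget faster than they stop*.

Theorem 2 shows that invisible behaviours can be removed or inserted at will. It also shows that visible prior weights are determined only up to a bounded factor, because short texts can be reattributed. The next result shows that this freedom does not affect causal identification.

For a set $b$ of factors, let $\nu_u^b$ be their marginal law, and put $L_u^b=d\nu_u^b/d\nu_0^b$.

**Theorem 4 (Causal Factors from Tokens).** *Consider two SCMs as in Section 3.2, possibly with different latent dimensions, that give the same joint law of texts for each $u$. In both, assume for every text $o$ that its decoders are $\rho$-forgetting and almost surely visible, and that $l_{Pa(o)}\mapsto\sigma(\theta^o)$ is injective.*

*Then there is a bijection $\tilde l=h(l)$ between sets of full measure, Borel and preserving null sets in both directions, with the following properties almost surely.*

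1. *The mechanisms agree. For each $r\in(\rho,1)$ there is a constant $C$ such that $\tilde\theta^o(a\mid w)=\theta^o(a\mid w)e^{\pm Cr^{|w|}}$ for all $o,a,w$.*
2. *For each $b\in\{cc,sc,ds,ss\}$ and each $u$, we have $L_u^b(l_b)=\tilde L_u^b(\tilde l_b)$.*
3. *Suppose that factor $b$ follows exponential families with sufficient statistics $T,\tilde T$. Suppose also that the natural-parameter differences $\eta(u)-\eta(0)$ of the first model span their ambient space. Then $T(l_b)=A\tilde T(\tilde l_b)+c$ for a constant matrix $A$ and vector $c$. For diagonal Gaussians with statistics $(l_i,l_i^2)_i$, each coordinate of $l_b$ is an invertible affine function of a distinct coordinate of $\tilde l_b$.*

*If only the document and summary are observed, the same conclusions hold for the three blocks $l_{cc}$, $(l_{sc},l_{ds})$ and $l_{ss}$, provided these blocks are independent given $u$ in both models.*

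Injectivity holds, for example, when the latent enters only through a vector added to all output logits, and distinct latents give vectors with nonconstant difference. Addition is one of the two injection routes in [1]. To check the claim, note that some $a\in V$ attains the maximum or the minimum of the difference. The two decoders then give $a$ different probabilities after $\cdots aaa$, so their values of $\lambda_a$ differ.

## 4 Learning from Truncated Texts and Finite Samples

Fix $C_0$ and $r\in(0,1)$, and let $\mathcal D$ be the class of all decoders with $m_k\le C_0r^k$ for every $k$. Fix a nonempty word $v$, and define
$$\kappa_s(\theta)=\lim_n\frac{q_\theta(v^nsv^n)}{q_\theta(v^{2n})},\qquad \omega_v(\theta)=\lim_n\frac{q_\theta(v^n)}{\lambda_v^n}.$$
The insertion ratios $\kappa_s$ determine the signature, and $\kappa_v=\lambda_v$. The weight $\omega_v$ is bounded above and below on $\mathcal D$. Some such weight is necessary by Theorem 2.

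Fix numbers with $r^{|v|}\Lambda<\lambda_*\le\Lambda$, and words $s_0=v,s_1,\dots,s_d$. Let $\varphi:\mathbb R^{d+1}\to\mathbb R$ be Lipschitz and vanish when its first argument is at most $\lambda_*$. Write $\varphi(\kappa)=\varphi(\kappa_{s_0},\dots,\kappa_{s_d})$ and
$$\Psi(G)=\int\varphi(\kappa)\,\omega_v\,dG.$$

**Theorem 5 (Rates).** *Uniformly over models carried by $\{\theta\in\mathcal D:\lambda_v\le\Lambda\}$:*

1. *The law of the first $N$ tokens determines $\Psi(G)$ within $O(\log N/N)$.*
2. *From $n$ independent texts, $\Psi(G)$ can be estimated with root mean square error $O(\log\log n/\log n)$.*

*There is an instance of this problem in which the worst-case errors are at least $c/N$ and $c/\log n$, even for memoryless decoders.*

## 5 Proof

After some preliminaries, the proof has four steps: *Denoising*, *Identifying*, *Collapsing* and *Estimating*.

We use two classical approximation results [23]. By Jackson's theorem, a Lipschitz function on a cube is uniformly within $C/D$ of a polynomial of degree at most $D$ in each variable. By Bernstein's theorem, every polynomial of degree at most $N$ is at uniform distance at least $c/N$ from $|t|$ on $[-1,1]$.

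### 5.1 Preliminaries

Given $r\in(\rho,1)$, choose $C_0$ so that the models under discussion are carried by $\mathcal D$. Put $K=C_0/(1-r)$ and $R_k=\sum_{j\ge k}m_j(\theta)\le Kr^k$. Constants $C$ never depend on $\theta\in\mathcal D$.

For a function $f$ on $V^*$, let $\operatorname{var}_kf$ be the supremum of $|f(w)-f(w')|$ over contexts with a common suffix of length $k$. If $\operatorname{var}_kf\to0$, limits along suffixes extend $f$ to left-infinite contexts, with the same variation bounds. Write $v^\infty=\cdots vvv$.

Summing token by token gives
$$\operatorname{var}_k\log\theta(t\mid\cdot)\le R_k \tag{2}$$
for every string $t$, which may end in eos. Since $\theta(v^n\mid v^\infty)=\theta(v\mid v^\infty)^n$, we obtain
$$\lambda_v=\theta(v\mid v^\infty),\qquad q_\theta(v^n)=\lambda_v^ne^{\pm K},\qquad \Lambda_v=\operatorname*{ess\,sup}_G\lambda_v. \tag{3}$$

Fix $v$, and let $\alpha(w)=\lim_n\theta(v^n\mid w)/\lambda_v^n$. By (2), the $n$-th term and any later term differ by a factor $e^{\pm R_{n|v|}}$. So the limit exists, and
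$$\alpha(v^\infty)=1,\qquad \operatorname{var}_k\log\alpha\le R_k,\qquad \theta(v^n\mid w)=\lambda_v^n\,\frac{\alpha(w)}{\alpha(wv^n)}. \tag{4}$$
In particular $\alpha=e^{\pm K}$. The quantities of Section 4 are
$$\omega_v=\alpha(\varnothing),\qquad \kappa_s=\theta(s\mid v^\infty)\,\alpha(v^\infty s)\in(0,e^K].$$
For nonempty $s$ we have $\kappa_{s^n}=\lambda_s^ne^{\pm2K}$. Hence $\sigma$ is a Borel function of $(\kappa_s)_{s\in V^*}$.

### 5.2 Denoising

**Proposition 6.** *In the setting of Section 4, fix a word $w$ and a string $t$ that may end in eos. For all large $N$ there is a statistic $Y_N$ of the first $N$ tokens, with $|Y_N|\le e^{CN}$, such that*
$$\big|\mathbb E_\theta Y_N-\varphi(\kappa)\,q_\theta(w)\,\alpha(w)\,\theta(t\mid v^\infty)\big|\le C\,\frac{\log N}{N}$$
*for every $\theta\in\mathcal D$ with $\lambda_v\le\Lambda$.*

*Proof.* **(a) Words as operators.** Consider complex functions on $V^*$ with finite norm
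$$\|f\|=\sup|f|+\sup_kr^{-k}\operatorname{var}_kf .$$
They form a Banach algebra. Define
$$(A_sf)(w')=\theta(s\mid w')f(w's),\qquad \Pi f=f(v^\infty)\,\alpha .$$
By (2) and (4), the norms of $\theta(t\mid\cdot)$, $\alpha^{\pm1}$, $A_s$ and $\Pi$ are at most $C$. Directly from the definitions,
$$A_sA_{s'}=A_{ss'},\qquad \Pi^2=\Pi,\qquad \Pi A_s\Pi=\kappa_s\Pi .$$

With $g=f/\alpha$, Equation (4) gives
$$A_v^nf-\lambda_v^n\Pi f=\lambda_v^n\,\alpha\,\big[g(\cdot\,v^n)-g(v^\infty)\big].$$
The bracket has norm at most $2r^{n|v|}\|g\|$. Therefore
$$\|A_v^n-\lambda_v^n\Pi\|\le C\,(r^{|v|}\Lambda)^n\qquad(n\ge0). \tag{5}$$

**(b) One polynomial resets every decoder.** Put $2\beta=(\lambda_*/\Lambda)^p$ and $\gamma=r^{p|v|}$, with the integer $p$ so large that $\gamma\le\beta/8$. This is possible because $r^{|v|}\Lambda<\lambda_*$. For an integer $m$, let $\varepsilon=e^{-\beta m/4}$ and
$$F(z)=\sum_{j\ge\beta m}\binom mj\,(z/\Lambda)^{pj}\big(1-(z/\Lambda)^p\big)^{m-j}=\sum_nf_nz^n .$$
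On $[0,\Lambda]$ this is a binomial tail probability, so $0\le F\le1$. Chernoff's bound gives $F\ge1-\varepsilon$ on $[\lambda_*,\Lambda]$. Moreover,
$$\sum_n|f_n|(r^{|v|}\Lambda)^n\le\sum_{j\ge\beta m}\binom mj\gamma^j(1+\gamma)^{m-j}\le e^{-\beta m}(1+\gamma+e\gamma)^m\le\varepsilon .$$
By (5), $\|F(A_v)-F(\lambda_v)\Pi\|\le C\varepsilon$. For $0\le i\le d$, set
$$B_i=e^{-K}F(A_v)A_{s_i}F(A_v),\qquad \xi_i=e^{-K}F(\lambda_v)^2\kappa_{s_i}\in[0,1].$$
Then $\|B_i-\xi_i\Pi\|\le C\varepsilon$. We also have
$$\big|\varphi(e^K\xi)F(\lambda_v)-\varphi(\kappa)\big|\le C\varepsilon. \tag{6}$$
Indeed, if $\lambda_v\ge\lambda_*$, then $F(\lambda_v)\ge1-\varepsilon$. Otherwise both terms vanish, because $e^K\xi_0\le\kappa_v=\lambda_v<\lambda_*$.

**(c) Approximating the test function.** Let $\mathrm{Ch}_j$ denote the Chebyshev polynomials. By Jackson's theorem, there is a polynomial
$$\Phi(\zeta)=\sum_{0\le j_0,\dots,j_d\le D}c_j\prod_i\mathrm{Ch}_{j_i}(\zeta_i)$$
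within $C/D$ of $\varphi(e^K\zeta)$ on $[-1,1]^{d+1}$. Orthogonality gives $|c_j|\le C$. Choose $m=O(\log D)$ so that $\varepsilon\le D^{-d-6}$.

Let $\Gamma$ be the contour at distance $D^{-2}$ from $[-1,1]$. It lies within the ellipse with foci $\pm1$ and major semiaxis $1+D^{-2}$. Hence $|\mathrm{Ch}_j|\le(1+3/D)^j\le e^3$ on $\Gamma$ for $j\le D$.

On and outside $\Gamma$, the resolvent
$$(z-\xi_i\Pi)^{-1}=\frac{\Pi}{z-\xi_i}+\frac{I-\Pi}{z}$$
has norm at most $CD^2$. For large $D$, a Neumann series shows that $(z-B_i)^{-1}$ exists there too, and differs from it by at most $CD^4\varepsilon$. Cauchy's formula yields
$$\|\mathrm{Ch}_j(B_i)-\mathrm{Ch}_j(\xi_i\Pi)\|\le CD^4\varepsilon\qquad(j\le D).$$
Here $\mathrm{Ch}_j(\xi_i\Pi)=\mathrm{Ch}_j(\xi_i)\Pi+\mathrm{Ch}_j(0)(I-\Pi)$ has norm at most $C$. Consequently the operator
$$W=\sum_jc_j\,\mathrm{Ch}_{j_0}(B_0)\cdots\mathrm{Ch}_{j_d}(B_d)\,F(A_v)$$
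is within $CD^{d+5}\varepsilon$ of $\Phi(\xi)F(\lambda_v)\Pi$. With (6), this gives
$$\|W-\varphi(\kappa)\Pi\|\le C/D. \tag{7}$$

**(d) Returning to text.** Expand $W=\sum_sa_sA_s$. The real coefficients $a_s$ do not depend on $\theta$. The words that occur have length at most $CDm$. Also $\sum_s|a_s|\le e^{CDm}$, since the absolute coefficient sums of $F$ and $\mathrm{Ch}_j$ are at most $C^m$ and $3^j$. Define
$$Y_N(x)=\sum_sa_s\,\mathbf 1\{x\,\mathrm{eos}\text{ begins with }wst\}.$$
Then $\mathbb E_\theta Y_N=\big(A_wW\theta(t\mid\cdot)\big)(\varnothing)$, whereas
$$\big(A_w\Pi\,\theta(t\mid\cdot)\big)(\varnothing)=q_\theta(w)\,\alpha(w)\,\theta(t\mid v^\infty).$$
Take $D=\lfloor cN/\log N\rfloor$ with $c$ small, and apply (7). ∎

**Lemma 7.** *Let $\mu,\tilde\mu$ be finite $\rho$-forgetting measures that induce the same measure on texts. Suppose that $\lambda_v\le\Lambda$ almost everywhere under both. Restrict them to $\{\lambda_v>\rho^{|v|}\Lambda\}$ and weight them by $q_\theta(w)\alpha(w)\theta(t\mid v^\infty)$. The resulting measures have the same image under $(\kappa_s)_{s\in V^*}$.*

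*Proof.* Given $\lambda_*\in(\rho^{|v|}\Lambda,\Lambda)$, choose $r\in(\rho,1)$ with $r^{|v|}\Lambda<\lambda_*$. Integrate Proposition 6 against both measures and let $N\to\infty$. The weighted integrals of every admissible $\varphi(\kappa)$ agree. These integrals determine all finite-dimensional marginals on $\{\kappa_v>\lambda_*\}$, and hence the image measures there. Now let $\lambda_*\downarrow\rho^{|v|}\Lambda$. ∎

### 5.3 Identifying

**Proof of Theorem 1.** By (3), Lemma 7 applies with $\Lambda=\Lambda_v$. First let $B\subseteq\mathcal S_v$. The function $\mathbf 1_B(\sigma)/\kappa_w$ is a nonnegative Borel function of $(\kappa_s)_s$, so its two weighted integrals agree.

For $t=w$, the integrand on $\{\sigma\in B\}$ is
$$\frac{q_\theta(w)\,\alpha(w)\,\theta(w\mid v^\infty)}{\kappa_w}=q_\theta(w)\frac{\alpha(w)}{\alpha(v^\infty w)}=q_\theta(w)\,e^{\pm R_{|w|}} .$$
For $t=w\,\mathrm{eos}$, it acquires the factor $\theta(\mathrm{eos}\mid v^\infty w)$ and becomes $p_\theta(w)e^{\pm2R_{|w|}}$. Thus
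$$\int_{\sigma\in B}p_\theta(w)\,d\tilde G=e^{\pm4Kr^{|w|}}\int_{\sigma\in B}p_\theta(w)\,dG, \tag{8}$$
and likewise with $q_\theta$ in place of $p_\theta$.

A general $B\subseteq\mathcal S$ is a countable disjoint union of such sets, so (8) still holds. Dividing by $P(w)$ or $Q(w)$ proves (1) and its prefix version. If $m_k=0$, then $R_{|w|}=0$ for $|w|\ge k$, and the error vanishes. ∎

We record an exact version of this identity. Enumerate the nonempty words. For a visible decoder, put $\omega(\theta)=\omega_v(\theta)$, where $v$ is the first word with $\sigma(\theta)\in\mathcal S_v$. Suppose that finite measures $\mu\ll G$ and $\tilde\mu\ll\tilde G$ induce the same measure on texts. Lemma 7 with $w=t=\varnothing$ gives
$$\int_{\sigma\in B}\omega\,d\mu=\int_{\sigma\in B}\omega\,d\tilde\mu\qquad(B\subseteq\mathcal S). \tag{9}$$

**Proof of Theorem 4.** For each text $o$, the numbers $\Lambda_v$ are the same in both models. By (3) and the common null sets, they are also the same for all $u$. So text $o$ has a single weight function $\omega^o$.

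Let $O$ be a set of observed texts. The two models agree on $\int\prod_{o\in O}p_{\theta^o}(w_o)\,d\nu_u$ for all words $w_o$. Regard all factors but one as a bounded density, and apply (9) to the remaining factor. This replaces $p_{\theta^o}(w_o)$ by $\omega^o(\theta^o)\mathbf 1\{\sigma(\theta^o)\in B_o\}$, for any Borel set $B_o$. Doing this for each $o\in O$ in turn gives
$$(S_O)_*(\Omega_O\,\nu_u)=(\tilde S_O)_*(\tilde\Omega_O\,\tilde\nu_u), \tag{10}$$
where $S_O=(\sigma(\theta^o))_{o\in O}$ and $\Omega_O=\prod_{o\in O}\omega^o(\theta^o)$.

Write $Pa(O)=\bigcup_{o\in O}Pa(o)$. The map $S_O$ is Borel and injective in $l_{Pa(O)}$. By the Lusin–Souslin theorem, it has a Borel image and a Borel inverse. Taking $O$ to be all observed texts defines $h=\tilde S_O^{-1}\circ S_O$. Since the weights are positive, (10) shows that $h$ is a bijection between sets of full measure that preserves null sets in both directions.

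*Conclusion 1.* Apply (8) and its prefix version to text $o$ with $u=0$. By injectivity, both decoders are functions of the signature. Hence, almost surely and for all $w$,
$$q_{\tilde\theta^o}(w)=g\,q_{\theta^o}(w)e^{\pm Cr^{|w|}},\qquad p_{\tilde\theta^o}(w)=g\,p_{\theta^o}(w)e^{\pm Cr^{|w|}}.$$
Here $g$ is the density of the first signature law with respect to the second. It does not depend on $w$, so it cancels in next-token probabilities.

*Conclusion 2.* The weight $\Omega_O$ is a function of $S_O$ and does not depend on $u$. It therefore cancels from the Radon–Nikodym derivative of (10) at $u$ with respect to (10) at $0$. This leaves
$$L_u^{Pa(O)}(l_{Pa(O)})=\tilde L_u^{Pa(O)}(\tilde l_{Pa(O)}).$$
The two topic texts give the claim for $cc$ and $sc$. By independence, the document then gives it for $ds$, and the summary for $ss$. Without topic texts, use
$$L_u^{cc}=L_u^{Pa(x)}\,L_u^{Pa(y)}\big/L_u^{Pa(x)\cup Pa(y)},$$
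and then divide $L_u^{Pa(x)}$ and $L_u^{Pa(y)}$ by $L_u^{cc}$.

*Conclusion 3.* Up to a constant depending on $u$, we have $\log L_u^b=\langle T(l_b),\eta(u)-\eta(0)\rangle$. By the spanning condition, conclusion 2 can be solved for $T(l_b)$.

In the Gaussian case, each coordinate of $l_b$ and its square are both affine combinations of the $\tilde l_j$ and $\tilde l_j^2$. Squaring the first expression gives a polynomial identity. Its quartic terms show that the first expression is affine. Its cross terms show that this expression involves at most one coordinate. Since $l_b$ has a density, exactly one coordinate is involved, and it differs for different coordinates of $l_b$. ∎

### 5.4 Collapsing

**Lemma 8.** *Let $\mu$ be a nonzero finite measure on $\mathcal D$. For each $\epsilon>0$ there is a constant $C$ such that, for all $w$,*
$$\operatorname*{ess\,sup}_\mu q_\theta(w)\le Ce^{\epsilon|w|}\int q_\theta(w)\,d\mu .$$

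*Proof.* Fix $k$, and let $X(\theta)=(q_\theta(s))_{1\le|s|\le k}$. This vector has positive coordinates, and its law has compact support. Vector inequalities below are coordinatewise.

For each $\zeta$ in the support, $\mu\{X>\zeta/2\}>0$. So some vector $y>\zeta/2$ has $\mu\{X\ge y\}>0$. The open sets $\{\zeta':\zeta'<2y\}$ cover the support. Choose a finite subcover, given by $y^1,\dots,y^J$, and let $c=\min_j\mu\{X\ge y^j\}>0$.

Cut $w$ into $n=\lceil|w|/k\rceil$ blocks $s_i$ of length at most $k$. By (2), $q_\theta(w)=e^{\pm Kn}\prod_iq_\theta(s_i)$. Almost every $\theta$ has $X(\theta)<2y^j$ for some $j$, and then
$$q_\theta(w)\le(2e^K)^n\prod_iy^j_{s_i}\le c^{-1}(2e^{2K})^n\int q_{\theta'}(w)\,d\mu(\theta').$$
Take $k$ large. ∎

**Proof of Theorem 2.** Statement 1 implies statement 2 by Theorem 1 with the empty prefix. Assume statement 2. Split $G$ and $H$ into visible and invisible parts according to $\mathcal S$. Let $P_{\rm vis}$, $P_{\rm inv}$ and $P^H_{\rm inv}$ be the text measures of $G_{\rm vis}$, $G_{\rm inv}$ and $H_{\rm inv}$.

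**(a) Invisible decoders are negligible on every long text.** For nonempty $w$, every decoder with $\lambda_w>\rho^{|w|}\Lambda_w$ is visible. Hence $G_{\rm vis}\ne0$, and the essential supremum of $\lambda_w$ under $G_{\rm vis}$ is $\Lambda_w$. Lemma 8, Equation (3) and the lower bound $\delta$ on eos probabilities give
$$\Lambda_w\le C_\epsilon e^{\epsilon|w|}P_{\rm vis}(w).$$
An invisible decoder of either model has $p_\theta(w)\le e^K\rho^{|w|}\Lambda_w$. Therefore, for every $r\in(\rho,1)$,
$$c(w):=\frac{P(w)-P^H_{\rm inv}(w)}{P_{\rm vis}(w)}=1+\frac{P_{\rm inv}(w)-P^H_{\rm inv}(w)}{P_{\rm vis}(w)}=1+O(r^{|w|}). \tag{11}$$

**(b) Reassigning the texts.** Let $g$ be the density on $\mathcal S$ of the signature law of $H$ with respect to that of $G$. By assumption, $1/A\le g\le A$ for some $A\ge1$. The probability measure
$$\mu=g(\sigma)\,G_{\rm vis}+H_{\rm inv}$$
has the signature law of $H$.

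Choose $N$ so that $c(w)\in[\frac12,2]$ for $|w|>N$, and $2A(1-\delta)^N\le\frac12$. For $|w|>N$, define
$$p^\sharp_\theta(w)=\begin{cases}p_\theta(w)\,c(w)/g(\sigma(\theta)),&\theta\text{ visible},\\ p_\theta(w),&\theta\text{ invisible}.\end{cases}$$
These numbers sum to some $t(\theta)\le\frac12$. For $|w|\le N$, put
$$p^\sharp_\theta(w)=(1-t(\theta))\,P(w)/P(|x|\le N).$$
Each $p^\sharp_\theta$ is a strictly positive probability distribution on texts.

For $|w|>N$, the definition of $c(w)$ gives $\int p^\sharp_\theta(w)\,d\mu=P(w)$. On shorter texts this mixture is proportional to $P$. Its total mass is one, so it equals $P$ there too.

**(c) The new decoders still forget.** Let $q^\sharp_\theta$ be the prefix probabilities of $p^\sharp_\theta$. The decoder
$$\theta^\sharp(a\mid w)=\frac{q^\sharp_\theta(wa)}{q^\sharp_\theta(w)},\qquad \theta^\sharp(\mathrm{eos}\mid w)=\frac{p^\sharp_\theta(w)}{q^\sharp_\theta(w)}$$
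generates $p^\sharp_\theta$. Put $b_\theta=1/g(\sigma(\theta))$ for visible $\theta$, and $b_\theta=1$ otherwise. For each $r\in(\rho,1)$, uniformly in $\theta$,
$$p^\sharp_\theta(w)=b_\theta\,p_\theta(w)\,e^{\pm Cr^{|w|}}.$$
For $|w|>N$ this follows from (11). For $|w|\le N$ it follows from $p_\theta(w)\ge\delta^{N+1}$ and $t(\theta)\le\frac12$.

Summing over the completions of $w$ gives the same relation between $q^\sharp_\theta(w)$ and $q_\theta(w)$. Hence $\sigma(\theta^\sharp)=\sigma(\theta)$, and $\theta^\sharp(a\mid w)=\theta(a\mid w)e^{\pm2Cr^{|w|}}$ for every token $a$, including eos. Thus $m_k(\theta^\sharp)\le m_k(\theta)+4Cr^k$. The image of $\mu$ under $\theta\mapsto\theta^\sharp$ is the required model. ∎

**Proof of Corollary 3.** Let $Z_n(\theta)=\Pr_\theta(|x|\ge n)=\sum_{|w|=n}q_\theta(w)$. By (2), $Z_{n+m}=Z_nZ_me^{\pm K}$. Fekete's lemma shows that $\tau(\theta)$ exists and that $Z_n=\tau^ne^{\pm K}$. Put $\bar\tau=\operatorname{ess\,sup}_G\tau$.

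If $\theta\in\mathcal D$ is invisible, then (3) and Lemma 8 give, for every $\epsilon>0$,
$$Z_n(\theta)\le e^K\rho^n\sum_{|w|=n}\Lambda_w\le C\rho^ne^{\epsilon n}\sum_{|w|=n}Q(w)\le C'(\rho e^\epsilon\bar\tau)^n .$$
So $\tau(\theta)\le\rho\bar\tau$. This proves statement 1 and the final assertion.

For statement 2, let $\theta_\pm$ give each token of $V$ probability $\tau_\pm/|V|$ in every context. Let $G$ be their equal mixture. Then $\lambda_v(\theta_+)=\Lambda_v$ and $\lambda_v(\theta_-)=(\tau_-/\tau_+)^{|v|}\Lambda_v$, so only $\theta_+$ is visible. Apply the construction of Theorem 2 with $H$ the point mass at $\theta_+$. It produces the single decoder $\theta_+^\sharp$, whose survival rate is $\tau_+$. ∎

With $\tau_-=\rho\tau_+$, the two posteriors in this example differ by order $\rho^{|w|}$. So (1) cannot hold in general with $r<\rho$.

### 5.5 Estimating

**Proof of Theorem 5.** Proposition 6 with $w=t=\varnothing$ gives $|\mathbb E_GY_N-\Psi(G)|\le C\log N/N$. The average of $Y_N$ over $n$ texts has standard deviation at most $e^{CN}/\sqrt n$. Taking $N=\lfloor(\log n)/(4C)\rfloor$ proves the second upper bound.

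For the lower bounds, let $\theta_t$ give each token of $V$ probability $t/|V|$, where $t\in[\frac14,\frac12]$. Let $v$ be a single token, and take $r=\frac12$, $\Lambda=1/(2|V|)$ and $\lambda_*=3/(8|V|)$. Choose $\varphi(\kappa_v)=(|V|\kappa_v-\frac38)_+$. Then $\Psi(G)=\int(t-\frac38)_+\,dG$.

By Bernstein's theorem and Hahn–Banach duality, there are two priors on $t$ with the same first $N$ moments whose values of $\Psi$ differ by at least $c/N$. The probability of any event concerning the first $N$ tokens is a polynomial in $t$ of degree at most $N$. So these tokens have the same law under both priors, which proves the first lower bound.

The two laws of complete texts differ by at most $2^{-N}$ in total variation. With $N=\lceil2\log_2n\rceil$, the laws of $n$ independent texts differ by at most $1/n$. Le Cam's two-point bound gives the second lower bound. ∎

## 6 Conclusion

We characterized which latent behaviours finite texts identify when the decoders are unknown and forget exponentially. The criterion depends only on the text distribution and the forgetting rate. It gives a sharp threshold for posterior collapse, and it replaces the additive-noise assumption in the causal analysis of summarization.

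The results have limitations. They do not cover polynomially fading memory, and under unrestricted memory any model collapses to a single decoder. Exact identification uses texts of all lengths, and the worst-case statistical rate is necessarily logarithmic. Theorem 4 keeps the variability condition of [1, 2], and it requires $u$ to act only through the latent factors, which a topic label computed from the document need not do. We have not run experiments or studied whether variational training reaches the models that these results concern.
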